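# The Limits of Spatial Adaptation for Hybrid Adaptive Splines in Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid Adaptive Splines select a subset of the $n$ representers of a smoothing spline. We find how much spatial adaptability such a selection can provide in an additive model with a fixed number $d\ge2$ of variables and a uniform random design. The benchmark is the ideal subset, chosen with knowledge of the true function and the design but not of the noise. For cubic splines with equally weighted components and a sum of $d$ step functions, its risk is $n^{-8d/(15d-14)+o(1)}$, with or without a final penalized regression. Giving each variable its own basis functions reduces the ideal risk to $O(\log n/n)$. Over additive functions of bounded variation, the ideal subset of cubic representers reaches the minimax exponent if and only if $d\le4$. For least squares fits we find the exact exponents for splines of every order $2m$ and jumps in any derivative of order less than $m$. The underlying lower bound on approximation error holds for every subset up to a stated size, however it is chosen. It comes from an expansion property of the design, and it is matched by a construction using random hypergraph matchings.

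*Key words and phrases:* Additive models, basis selection, spatial adaptability, ideal risk, expanders, spread measures.

## 1 Introduction

A regression spline adapts to a jump or a corner by placing a few knots close to it. This is the idea behind MARS (Friedman (1991)) and the Hybrid Adaptive Spline (HAS) procedure of Luo and Wahba (1995). HAS takes as candidates the $n$ representers in terms of which a smoothing spline is written. It selects some of them by forward stepwise regression, and then fits a penalized regression on the selection. In one dimension its simulated performance is comparable to that of Wavelet Shrinkage. Luo and Wahba also propose the procedure for Smoothing Spline ANOVA models, on the ground that the estimate there has the same kind of representation.

Subsets of representers have since become a standard computational device. Gu and Kim (2002) choose them at random, Ma, Huang and Zhang (2015) use the responses to choose them, and Bach (2013) and Rudi, Camoriano and Rosasco (2015) treat general kernels. These papers show that a small subset can match the accuracy of the full penalized fit. Spatial adaptation asks a subset to do better than the full fit on an irregular function. DeVore and Ron (2010) obtain wavelet-like approximation rates from translates of isotropic kernels with adaptively placed centers. In additive models, Sadhanala and Tibshirani (2019) obtain minimax rates over total variation classes by choosing knots separately for each variable, extending Mammen and van de Geer (1997). We know of no corresponding rate, upper or lower, for the best subset of the representers of an additive spline.

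In this paper we determine that rate. The difficulty is that a representer puts a knot in all $d$ variables at once. Fitting a jump in one variable takes nearby knots with large coefficients. The same coefficients then appear at scattered knots in the other variables, where further representers must cancel them. We show exactly how much cancellation a random design allows. For cubic splines and step functions the ideal risk exponent is $8d/(15d-14)$. It equals the parametric exponent $1$ when $d=2$, falls below the minimax exponent $2/3$ for bounded variation when $d=5$, and tends to $8/15$. The loss is a property of the candidate set, and it is present even when the search is replaced by an oracle.

Two ideas are borrowed. The lower bound adapts the ordering argument by which Berinde, Gilbert, Indyk, Karloff and Strauss (2008) show that expanders nearly preserve the $\ell_1$ norm of sparse vectors. The construction uses alternating chains of points, which go back to work on sums of ridge functions (Diliberto and Straus (1951), Braess and Pinkus (1993)). We find many such chains at once using the threshold theorem of Frankston, Kahn, Narayanan and Park (2021).

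The results are stated in Section 2. Sections 3 and 4 contain the lower bounds and the construction. Section 5 gives an application to functions of bounded variation, and Section 6 discusses a remedy and what remains open.

## 2 Basis selection in additive models

### 2.1 Additive smoothing splines

Let
$$y_i=f(x_i)+e_i,\qquad i=1,\dots,n,$$
where the $x_i=(x_i^{(1)},\dots,x_i^{(d)})$ are independent and uniform on $[0,1]^d$, and the $e_i$ are i.i.d. $N(0,\sigma^2)$, independent of the design. We fix $d\ge2$, $\sigma>0$ and $m\ge1$, and write $r=2m$. Cubic splines correspond to $m=2$. Error is measured by $\|g\|_n^2=n^{-1}\sum_i g(x_i)^2$.

With $B_\nu$ the Bernoulli polynomials, the usual reproducing kernel (Wahba (1990)) is
$$R(u;t)=\frac{B_m(u)B_m(t)}{m!^2}+(-1)^{m-1}\frac{B_r(|u-t|)}{r!}.$$
The additive kernel is $K(x;x')=\sum_j\theta_jR(x^{(j)};x'^{(j)})$ with weights $\theta_j>0$. We take all $\theta_j=1$ unless we say otherwise. Let $\mathcal P$ be the space of additive polynomials of degree less than $m$. For $S\subset\{1,\dots,n\}$ put
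$$V_S=\mathcal P+\operatorname{span}\{K(\cdot\,;x_i):i\in S\}.$$
Having selected $S$, HAS minimizes
$$\|y-g\|_n^2+\lambda J(g),\qquad J(g)=\sum_{j=1}^d\int_0^1\big(g_j^{(m)}\big)^2, \tag{1}$$
over $g=\sum_jg_j(x^{(j)})\in V_S$.

The identities $B_r(1-z)=B_r(z)$ and $B_r(z+1)-B_r(z)=rz^{r-1}$ give
$$R(u;t)=(-1)^m\frac{(u-t)_+^{r-1}}{(r-1)!}+P(u,t), \tag{2}$$
where $P(u,t)=B_m(u)B_m(t)/m!^2+(-1)^{m-1}B_r(u-t+1)/r!$. The polynomial $P$ has degree $r$ in each variable. For $1\le s\le m$, the derivative $\partial_t^{r-s}P$ has degree less than $m$ in $u$; when $s=m$ this is because the two leading terms cancel.

Let $\Delta_\omega^r$ be the $r$-th forward difference with step $\omega$. Let $N$ be the cardinal B-spline of order $r$, which is nonnegative, Lipschitz, supported on $[0,r]$ and largest at $m$. By (2),
$$\Delta_\omega^rR(\cdot\,;t)(z)=(-1)^m\omega^{r-1}\{N((t-z)/\omega)-\omega\}. \tag{3}$$

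Throughout, $n$ is large, and $C$ denotes constants depending only on $d,m,\sigma$, and on $\delta$ where it occurs. "With high probability" means with probability tending to one under the design. By Chernoff's bound, with high probability:

(D) In each coordinate, every interval of length $a\ge C\log n/n$ contains between $na/2$ and $2na$ design points.

### 2.2 The best subset

The best approximation error with $k$ representers is
$$D_k(f)=\min_{|S|\le k}\ \inf_{g\in V_S}\|f-g\|_n^2.$$
Our test functions are
$$F_s(x)=\sum_{j=1}^d\big(x^{(j)}-\tfrac12\big)_+^{s-1},\qquad 1\le s\le m,$$
where $u_+^0=1\{u>0\}$. Thus $F_1$ has one jump in each variable and $F_2$ has one corner. Define
$$w_k=k^{-2r/(2r-1)}(k/n)^{2/d},$$
which decreases in $k$. It is the finest width at which $k$ representers can resolve a singularity.

**Proposition 2.2.1** Let $1\le s\le m$.

(a) With high probability, for every $k\ge1$ such that $w_k\ge k(\log n)^4/n$,
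$$D_k(F_s)\ge C^{-1}(\log n)^{1-4s}\,w_k^{2s-1}.$$
This holds simultaneously for all positive weights $\theta_1,\dots,\theta_d$.

(b) For each $\delta>0$ there is a $C$ such that, for any sequence $k=k_n$ with $(\log n)^C\le k\le n^{1/2}$, with high probability
$$D_k(F_s)\le n^\delta\max(w_k,k/n)^{2s-1}.$$

Part (a) is a statement about the design alone. It bounds the error of every estimate that uses at most $k$ representers, even when the subset, the weights and the coefficients depend on the responses.

### 2.3 The ideal risk

Let $\hat f_{S,\lambda}$ minimize (1), and let $A$ be its hat matrix. For $S$ and $\lambda$ not depending on the noise, the risk given the design is
$$E\|\hat f_{S,\lambda}-f\|_n^2=\|E\hat f_{S,\lambda}-f\|_n^2+\sigma^2\operatorname{tr}(A^2)/n. \tag{4}$$
In the spirit of Donoho and Johnstone (1994), let the ideal risk $\mathcal R(f)$ be the minimum of (4) over all $S$ with $\lambda=0$. Let $\mathcal R^+(f)\le\mathcal R(f)$ be the infimum over all $S$ and all $\lambda\ge0$. When $\sigma$ is known, exhaustive search with the criterion $RSS+C\sigma^2|S|\log n$ attains $\mathcal R(f)$ within a factor $O(\log n)$ (Birgé and Massart (2001)).

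Put
$$\beta=\Big(1-\frac1{4m}\Big)\Big(\frac1{2s-1}-\frac2d\Big)_+,\qquad \gamma=\frac1{1+\beta},\qquad k^*=n^{1-\gamma}. \tag{5}$$
If $\beta>0$, then $k^*$ solves $w_k^{2s-1}=k/n$. If $\beta=0$, then $k^*=1$ and $w_1^{2s-1}\le1/n$.

**Proposition 2.3.1** Let $1\le s\le m$ and $\delta>0$. With high probability,
$$n^{-\gamma}(\log n)^{-C}\le\mathcal R(F_s)\le n^{-\gamma+\delta}.$$
The lower bound holds simultaneously for all positive weights.

**Proposition 2.3.2** Let $s=1$ and let all $\theta_j=1$. With high probability,
$$\mathcal R^+(F_1)\ge n^{-\gamma}(\log n)^{-C}.$$
Hence the penalized regression step does not change the exponent for step functions.

## 3 Lower bounds

In this section $\eta=1/\log n$.

### 3.1 From the data points to the components

A small value of $\|h\|_n$ controls each component of $h$ outside a small set. To prove this we use the following result.

**Theorem** (Vapnik and Chervonenkis; see Anthony and Shawe-Taylor (1993)) Suppose a class of sets picks out at most $\Pi$ subsets of any $2n$ points. Let $\mathbb P_n$ be the empirical measure of $n$ independent draws from $\mathbb P$. With probability at least $1-4\Pi e^{-nu^2/4}$, every set $U$ in the class satisfies $\mathbb P(U)-\mathbb P_n(U)\le u\sqrt{\mathbb P(U)}$.

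**Lemma 3.1.1** With high probability the following holds for every $k\le n$ and every $h=\sum_jh_j(x^{(j)})$ whose components are piecewise polynomials of degree at most $r$ on at most $k+2$ intervals. There are constants $a_j$ and sets $Z_j\subset[0,1]$, of measure at most $\tau=Ck\log n/n$, such that
$$\int_{[0,1]\setminus Z_j}(h_j-a_j)^2\le C\eta^{-1}\|h\|_n^2. \tag{6}$$

Proof: There are at most $(2n+1)^{d(k+1)}$ ways to distribute $2n$ points among the intervals. For each of them, $h$ ranges over a linear space of dimension $O(k)$. By Sauer's lemma, the sets $\{|h|>t\}$ therefore pick out at most $n^{Ck}$ subsets.

Apply the theorem with $u^2=Ck\log n/n$, and sum the failure probabilities over $k$. Its conclusion implies $\mathbb P(U)\le2\mathbb P_n(U)+u^2$. With $\epsilon=\|h\|_n$, this gives
$$\mathbb P(|h|>t)\le2\epsilon^2/t^2+u^2\quad\text{for all }t>0.$$
Let $a_j$ be a median of $h_j$. Resampling the $j$-th coordinate alone and using the symmetrization inequality, we obtain
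$$|\{|h_j-a_j|>2t\}|\le4\,\mathbb P(|h|>t)\le8\epsilon^2/t^2+4u^2.$$
Take $t_0=\sqrt2\,\epsilon/u$ and $Z_j=\{|h_j-a_j|>2t_0\}$, so that $|Z_j|\le8u^2$. For $t<t_0$ the last bound is at most $16\epsilon^2/t^2$. Integrating it, and using $t_0\le C\epsilon\sqrt n$, gives (6). ■

We will often use this lemma through an averaging argument. Let $I$ be an interval with $2(r+1)\tau\le|I|\le\omega$, and suppose that $I^*=\bigcup_{l=0}^r(I+l\omega)\subset[0,1]$. For at least half of the $z\in I$, none of the points $z+l\omega$ lies in $Z_j$. Hence some $z\in I$ satisfies
$$|\Delta_\omega^rh_j(z)|^2\le\frac C{|I|}\int_{I^*\setminus Z_j}(h_j-a_j)^2. \tag{7}$$

### 3.2 The coefficients cannot be large

Let $T$ be a set of indices. A *$\rho$-cover* of $T$ is a list of subsets $T_1,\dots,T_d$ of $T$ such that, for each $j$, every $x_i^{(j)}$ with $i\in T$ is within $\rho$ of
$$\{0,\tfrac12,1\}\cup\{x_l^{(j)}:l\in T_j\}.$$
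Its size is $\sum_j|T_j|$.

Given an ordering of $T$, the *greedy* cover is formed by going through $T$ in order. An index $i$ is put in $T_j$ if $x_i^{(j)}$ is farther than $\rho$ from $0,\frac12,1$ and from the $j$-th coordinates of the earlier members of $T_j$.

Fix $T$ with $|T|=t$, and fix $T_1,\dots,T_d$. Condition on the $x_l^{(j)}$ with $l\in T_j$. The other coordinates are independent, and each is covered with probability at most $2\rho(t+3)\le8\rho t$. A union bound gives, whenever $8\rho t\le1$ and $0<a<d$,
$$\Pr\{\text{some }t\text{-set has a }\rho\text{-cover of size}\le(d-a)t\}\le\Big\{\frac{en}{t}\,2^d(8\rho t)^a\Big\}^t. \tag{8}$$

Put $\rho_k=\eta k^{-1}(k/n)^{2/d}$. With $\rho=\rho_t$ and $a=d/2-\eta$, the expression in braces is at most $e^22^d(8\eta)^{1/2}$. So (8) summed over $t$ tends to zero. Since $\rho_k$ is nonincreasing in $k$, with high probability:

(E) For every $k\le n$, each $\rho_k$-cover of a set of $t\le k$ indices has size at least $(d/2+\eta)t$.

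Thus somewhat more than half of the knots of any small subset are separated from one another. The next lemma shows that the remaining knots cannot cancel them.

**Lemma 3.2.1** With high probability the following holds for all weights and every $k$ with $w_k\ge k(\log n)^4/n$. If $|S|\le k$, and $g\in V_S$ has representer coefficients $\mathbf c=(c_i)$, then
$$\big(\min_j\theta_j\big)\|\mathbf c\|_1\le C\eta^{-2}k^{1/2}\rho_k^{1/2-r}\,\|g-F_s\|_n. \tag{9}$$

Proof: Write $\rho=\rho_k$, $h=g-F_s$ and $\epsilon=\|h\|_n$, and apply Lemma 3.1.1 to $h$. The condition on $k$ gives
$$k\le n^{1/2},\qquad \tau\le C\eta^3w_k\le C\eta^2\rho. \tag{10}$$

Order $S$ by decreasing $|c_i|$ and form the greedy $\rho$-cover. Let $d_i$ be the number of $j$ with $i\in T_j$. The cover restricts to a cover of each initial segment of $S$. By (E), every partial sum of the numbers $2d_i-d-2\eta$ is therefore nonnegative. Summation by parts gives
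$$\sum_i|c_i|(2d_i-d)\ge2\eta\|\mathbf c\|_1. \tag{11}$$

Put $\omega=\rho/(2r)$. For $i\in T_j$, use (7) to choose $z_{ij}$ in the interval of length $\eta\omega/C_1$ that begins at $x_i^{(j)}-m\omega$. This is allowed by (10). Let
$$\phi_{ij}(t)=N((t-z_{ij})/\omega)/N(m).$$
For a large enough constant $C_1$ we have $\phi_{ij}(x_i^{(j)})\ge1-\eta/d$. The support $[z_{ij},z_{ij}+r\omega]$ lies within $\rho/2$ of $x_i^{(j)}$. For fixed $j$ these supports are disjoint and avoid $0,\frac12,1$.

It follows that $\Phi_j=\sum_{i\in T_j}\operatorname{sign}(c_i)\phi_{ij}$ satisfies $|\Phi_j|\le1$. By (11),
$$\sum_j\sum_{i\in S}c_i\Phi_j(x_i^{(j)})\ge\sum_i|c_i|\{d_i(1-\eta/d)-(d-d_i)\}\ge\eta\|\mathbf c\|_1. \tag{12}$$

We now bound the same sum from above. On each support the $j$-th component of $F_s$ is a polynomial of degree less than $r$. Hence $\Delta_\omega^rg_j(z_{ij})=\Delta_\omega^rh_j(z_{ij})$. By (6), (7) and the Cauchy–Schwarz inequality,
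$$\sum_{i\in T_j}|\Delta_\omega^rg_j(z_{ij})|\le C\eta^{-1}(k/\rho)^{1/2}\epsilon.$$
Formula (3) then gives
$$\Big|\sum_{i\in S}c_i\Phi_j(x_i^{(j)})\Big|\le C\theta_j^{-1}\eta^{-1}k^{1/2}\rho^{1/2-r}\epsilon+Ck\rho\|\mathbf c\|_1.$$
Since $k\rho=\eta(k/n)^{2/d}=o(\eta)$, comparison with (12) proves (9). ■

**Proof of Proposition 2.2.1(a):** Keep the notation of the last proof, and choose $j$ with the smallest weight. Put
$$w=\eta^2w_k=\eta\rho k^{-1/(2r-1)},\qquad I=\big[\tfrac12-(r-\tfrac12)w,\ \tfrac12-(r-1)w\big].$$
For $z\in I$, only the last of the points $z,z+w,\dots,z+rw$ exceeds $\frac12$. So the $r$-th difference of the $j$-th component of $F_s$ is at least $(w/2)^{s-1}$.

By (10) we may choose $z\in I$ satisfying (7). Using (3), (6) and (9),
$$\begin{aligned}(w/2)^{s-1}&\le|\Delta_w^rh_j(z)|+|\Delta_w^rg_j(z)|\\&\le C(\eta w)^{-1/2}\epsilon+C\theta_jw^{r-1}\|\mathbf c\|_1\\&\le C\big(\eta^{-1/2}+\eta^{r-5/2}\big)w^{-1/2}\epsilon.\end{aligned}$$
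As $r\ge2$, we conclude that $\epsilon^2\ge\eta w^{2s-1}/C=\eta^{4s-1}w_k^{2s-1}/C$. ■

**Proof of the lower bound in Proposition 2.3.1:** Constants are fitted without penalty, so (4) is at least $\sigma^2/n$. This settles the case $\beta=0$.

If $\beta>0$, let $k=\lfloor\eta^4k^*\rfloor$. Then $w_k\ge n^{-\gamma/(2s-1)}\ge n^{-\gamma}$, so Proposition 2.2.1(a) applies to $k$. Discard representers whose values at the design points are linearly redundant, which does not change the fitted values. If at most $k$ remain, the squared bias is at least $\eta^{4s-1}n^{-\gamma}/C$. If more remain, the variance is at least $\sigma^2k/n$. ■

### 3.3 The penalized regression step

A penalty might seem to allow many representers at little cost in variance. For a jump, however, the smoothing parameter must be too small for this to help. We need one more standard result.

**Theorem** (Theorem 1 in Cohen, Davenport and Leviatan (2013)) Let $U$ be a finite-dimensional space of functions with $\sup|p|^2\le\Lambda\|p\|_{L_2}^2$ for all $p\in U$. With probability at least $1-2\dim(U)e^{-n/(C\Lambda)}$, every $p\in U$ satisfies $\|p\|_{L_2}^2\le2\|p\|_n^2$.

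**Proof of Proposition 2.3.2:** As above, we may assume $\beta>0$. Put
$$w=n^{-\gamma},\qquad k=\lfloor\eta^4k^*\rfloor,\qquad \rho=w^{1-1/(2r)}.$$
Fix $S$ and $\lambda$, and let $g=E\hat f_{S,\lambda}$ and $\epsilon=\|g-F_1\|_n$. We may assume $\epsilon^2\le\eta^4w$. Proposition 2.2.1(a) then gives $|S|>k$. It suffices to show that $\operatorname{tr}(A^2)\ge\eta^2k/C$. The events used below do not depend on $S$ or $\lambda$.

*Step 1: $\lambda\le C\rho^r$.* Divide $[0,1]$ into $2\lceil1/w\rceil$ equal cells. Let $U$ be the space of additive functions whose components are polynomials of degree less than $m$ on each cell. It contains $F_1$. The preceding theorem applies with $\Lambda=C/w$, and $nw$ is a positive power of $n$.

Replace each $g_j$ on each cell by its Taylor polynomial of degree $m-1$. This gives $p\in U$ with $\|g-p\|_n^2\le Cw^rJ(g)$, by (D). Hence
$$\inf_a\int(p_1-1_{(1/2,1]}-a)^2\le\|p-F_1\|_{L_2}^2\le C\{\epsilon^2+w^rJ(g)\}.$$
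On the two cells adjacent to $\frac12$, the function $p_1$ is within squared $L_2$ distance $Cw^rJ(g)$ of a single polynomial of degree less than $m$. The unit step is at squared distance at least $w/C$ from every such polynomial. Since $\epsilon^2=o(w)$, it follows that $J(g)\ge w^{1-r}/C$.

The function $g$ minimizes (1) with $y$ replaced by $F_1$. Differentiating along multiples of $g$ gives
$$\lambda J(g)=\langle F_1-g,g\rangle_n\le Cw^{1/2}.$$
Thus $\lambda\le Cw^{r-1/2}=C\rho^r$.

*Step 2: many knots are separated.* Since $k^*=w^{-\beta}$,
$$k\rho\le w^{(2/d)(1-1/(2r))}\le w^{3/(2d)}.$$
Apply (8) with $t=k$ and $a=3d/4$. The expression in braces is at most $C\eta^{-4}w^{1/8}$, which tends to zero. So with high probability every $\rho$-cover of every $k$-set has size greater than $dk/4$.

Take the greedy cover of $k$ members of $S$. It provides a coordinate $j_0$ and a set $T\subset S$, with $k/4\le|T|\le k$, whose $j_0$-th coordinates are farther than $\rho$ from one another and from $0$ and $1$.

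*Step 3: many directions are lightly penalized.* Consider $h=\sum_{i\in T}c_iK(\cdot\,;x_i)$ and apply Lemma 3.1.1, noting that $\tau=o(\rho)$. By the Remez and Markov inequalities, a polynomial $q$ of degree at most $r$ satisfies
$$\sup_I|q^{(l)}|^2\le C|I|^{-2l-1}\int_Gq^2 \tag{13}$$
whenever $I$ is an interval, $G\subset I$ and $|G|\ge|I|/2$.

The derivative $h_{j_0}^{(r-1)}$ jumps by $\pm c_i$ at $x_i^{(j_0)}$. Apply (13) to $h_{j_0}-a_{j_0}$ on the intervals of length $\rho/2$ on either side of each such point, with $Z_{j_0}$ removed. By (6),
$$\rho^{2r-1}\|\mathbf c\|_2^2\le C\eta^{-1}\|h\|_n^2. \tag{14}$$

Next divide $[0,1]$ into equal cells of length between $\rho/2$ and $\rho$. On a cell $I$, define
$$v_j(u)=(-1)^m\sum_{i\in T:\ x_i^{(j)}\in I}c_i\frac{(u-x_i^{(j)})_+^{r-1}}{(r-1)!}.$$
By (2), $h_j-v_j$ is a polynomial of degree at most $r$ on each cell. Consider the quadratic form
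$$Q(\mathbf c)=\sum_j\sum_I\int_I\big\{\rho^{1-2r}v_j^2+\rho^{1-r}(v_j^{(m)})^2\big\}.$$
Its diagonal entries are bounded by a constant, so its trace is at most $C|T|$. Hence $Q(\mathbf c)\le C\|\mathbf c\|_2^2$ on a subspace of dimension at least $|T|/2$.

For $\mathbf c$ in this subspace, apply (13) to $h_j-v_j-a_j$ on each cell, with $G=I\setminus Z_j$. Together with (6) and (14), this gives
$$J(h)\le C\rho^{-r}\big\{\eta^{-1}\|h\|_n^2+\rho^{2r-1}\|\mathbf c\|_2^2\big\}\le C\eta^{-1}\rho^{-r}\|h\|_n^2.$$
By Step 1, $\lambda J(h)\le C\eta^{-1}\|h\|_n^2$. By (14), the vectors of values of these functions at the design points form a space of dimension at least $k/8$.

Finally, $A$ is symmetric and
$$\langle y,Ay\rangle_n=\max_{\psi\in V_S}\{2\langle y,\psi\rangle_n-\|\psi\|_n^2-\lambda J(\psi)\}.$$
Taking $y=h$ and $\psi$ a multiple of $h$ shows that $\langle h,Ah\rangle_n\ge\eta\|h\|_n^2/C$ on that space. So $A$ has at least $k/8$ eigenvalues of size at least $\eta/C$. ■

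## 4 A construction attaining the bounds

We now show that the threshold $d/2$ in (E) is the true one. On a slightly coarser scale there are large sets of design points whose knots cancel in pairs.

Fix $0<\delta<1/(2d)$ and an integer $1\le M\le n^{1/2}$. Divide $[0,1)$ into
$$b=\big\lceil M(n^{1-\delta}/M)^{2/d}\big\rceil$$
equal cells, and write $[t]$ for the left end of the cell containing $t$. In this section $\rho=\lceil n^\delta\rceil/b$. Then $M\le b\le2n$, $\rho\ge n^{\delta-1}/2$ and $\rho\to0$.

A list of points has *crowding* at most $\kappa$ if no cell contains more than $\kappa$ of its entries. A *packet* of crowding at most $\kappa$ is a function
$$\Psi(x)=\sum_{v=1}^M\{R(x^{(j)};t_v)-R(x^{(j)};t_v')\} \tag{15}$$
of a single variable, where both lists $(t_v)$ and $(t_v')$ have crowding at most $\kappa$. The unwanted knots will come in packets, and we must reproduce each packet using representers.

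### 4.1 Cancellation on a grid

**Theorem** (Frankston, Kahn, Narayanan and Park (2021), Theorem 1.1, in its form for spread measures) There is a universal constant $C_0$ with the following property. Let $H$ be a random subset, of size $L\ge2$, of a finite set $X$. Suppose that $\Pr(F\subset H)\le q^{|F|}$ for all $F\subset X$. Keep each element of $X$ independently with probability $p\ge C_0q\log L$. Then with probability at least $1/2$ the kept elements contain a possible value of $H$.

**Lemma 4.1.1** Let $\ell=2\lceil\log n\rceil$, and fix a packet (15) of crowding at most $\kappa$, where $1\le\kappa\le(\log n)^2$. Draw $\lceil n^{1-\delta/2}\rceil$ independent uniform points in $[0,1]^d$. With probability at least $1-1/n$ they contain groups $G_1,\dots,G_\ell$, of $M$ points each, with the following properties.

(i) Every coordinate of every group has crowding at most $\kappa$.

(ii) The function $\sum_l(-1)^{l-1}\sum_{z\in G_l}K(\cdot\,;[z])$ equals the packet with $t_v,t_v'$ replaced by $[t_v],[t_v']$. Here $[z]$ is taken coordinatewise.

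Proof: Assume that $j=1$. Call a product of $d$ cells a box. We first choose the boxes at random, and then show that some possible choice is occupied by sample points.

Give each layer $l=1,\dots,\ell$ a list $W_{l,j}$ of $M$ cells for each coordinate $j$, as follows.

- $W_{1,1}$ lists the cells of the $t_v$, and $W_{\ell,1}$ lists the cells of the $t_v'$.
- For odd $l$ and $j\ge2$, we set $W_{l,j}=W_{l+1,j}$.
- For even $l<\ell$, we set $W_{l,1}=W_{l+1,1}$.

The shared lists are independent, uniformly chosen sets of $M$ distinct cells. In each layer, permute the $d$ lists independently and read across to form $M$ boxes. These boxes are distinct, since their second coordinates are. Let $H$ be the set of the $\ell M$ pairs (layer, box).

If each pair in $H$ is supplied with a point in its box, then (i) holds. So does (ii), because every shared list occurs once with each sign.

Let $F$ be a fixed set with $\nu_l$ boxes in layer $l$, and put $\nu=\sum_l\nu_l$. Suppose that $\Pr(F\subset H)>0$. For $F\subset H$ to hold, a list shared by layers $l$ and $l+1$ must contain at least
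$$\max(\nu_l,\nu_{l+1})=\tfrac12(\nu_l+\nu_{l+1})+\tfrac12|\nu_l-\nu_{l+1}|$$
specified cells. Any two consecutive layers share at least one list. So the total number of cells specified in the shared lists is at least
$$\frac{d\nu-\nu_1-\nu_\ell}2+\frac12\sum_{l<\ell}|\nu_l-\nu_{l+1}|\ \ge\ \frac{d\nu}2-\min_l\nu_l\ \ge\ \Big(\frac d2-\frac1\ell\Big)\nu.$$
The probability that the lists contain these cells is at most $(M/b)^{(d/2-1/\ell)\nu}$.

Now condition on the lists, and on the order of the second list in each layer. In layer $l$, each of the other $d-1$ lists must have prescribed cells in $\nu_l$ prescribed positions. For a shared list this has probability at most $(M-\nu_l)!/M!\le(e/M)^{\nu_l}$. For $W_{1,1}$ and $W_{\ell,1}$ the bound is multiplied by $\kappa^{\nu_l}$. Hence $\Pr(F\subset H)\le q^{\nu}$, where
$$q=\kappa(e/M)^{d-1}(M/b)^{d/2-1/\ell}\le C\kappa\,n^{1-\delta}b^{-d}.$$
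Here we used $(b/M)^{1/\ell}\le C$ and the definition of $b$.

Give each layer an independent Poisson sample of mean size $n_0=n^{1-2\delta/3}$. The pairs (layer, box) are then occupied independently. Since $n_0\le b^d$, each is occupied with probability at least $n_0/(2b^d)$, which exceeds $C_0q\log(\ell M)$. By the theorem, the required groups exist with probability at least $1/2$.

Repeat the experiment $\lceil2\log_2n\rceil$ times independently. The total Poisson mean is $O(n_0\log^2n)$, so the available points suffice except with probability $o(1/n)$. ■

### 4.2 Removing the rounding error

The error made by rounding to the grid is not negligible. It can, however, be written as a negligible part plus a combination of packets with much smaller coefficients. The cancellation can therefore be repeated.

**Lemma 4.2.1** Let $\Psi$ be a packet of crowding at most $\log n$, chosen independently of a reserved set of $\lceil n^{1-\delta/4}\rceil$ design points. Outside an event of probability $O(n^{-1/2})$, and provided (D) holds, some combination $g$ of at most $M(\log n)^C$ representers satisfies
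$$\|\Psi-g\|_n^2\le n^{2\delta}M\rho^{2r-1}.$$

Proof: Consider first any packet $\Psi$ of crowding at most $\kappa\le(\log n)^2$. Apply Lemma 4.1.1 to unused reserved points, and put
$$g_0=\sum_l(-1)^{l-1}\sum_{z\in G_l}K(\cdot\,;z).$$
By (ii), $\Psi-g_0$ is a signed sum of $\ell d+2$ functions of the form
$$Y(u)=\sum_{v=1}^M\{R(u;t_v)-R(u;[t_v])\}.$$
In each of them $u$ is one of the coordinates, and the list $(t_v)$ has crowding at most $\kappa$.

Fix $v$. For $i=0,\dots,r$ put $z_{vi}=[t_v]\pm i\rho$, with the plus sign if $[t_v]\le\frac12$ and the minus sign otherwise. Let $\alpha_{vi}$ be the values at $t_v$ of the Lagrange polynomials for these nodes. Then $\sum_i\alpha_{vi}=1$. Since $|t_v-z_{v0}|\le n^{-\delta}\rho$, we also have $|\alpha_{vi}|\le Cn^{-\delta}$ for $i\ge1$. Write
$$R(u;t_v)-R(u;z_{v0})=\sum_{i=1}^r\alpha_{vi}\{R(u;z_{vi})-R(u;z_{v0})\}+\zeta_v(u). \tag{16}$$

The remainder $\zeta_v$ is an interpolation error in the second argument of $R$. By (2), it vanishes unless $|u-z_{v0}|\le r\rho$, and it is bounded by $C\rho^{r-1}$. Each $u$ lies in at most $C\kappa n^\delta$ of these supports. Therefore (D) gives
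$$\Big\|\sum_v\zeta_v\Big\|_n^2\le C\kappa n^\delta M\rho^{2r-1}.$$

Every number in $[-1,1]$ has an expansion $\sum_{a\ge1}\pm2^{-a}$. Expand each $\alpha_{vi}/(Cn^{-\delta})$ in this way. Truncation after $C\log n$ digits changes $Y$ by at most $n^{-r}$ uniformly. For each $i$ and each digit we obtain a function
$$\sum_v\pm\{R(u;z_{vi})-R(u;z_{v0})\}.$$
It is a packet, because a minus sign merely exchanges the two points. Its crowding is at most $3\kappa$, because each entry is $[t_v]$ shifted by $0$ or $\pm i\rho$, and $\rho$ is a whole number of cells.

We have shown that
$$\Psi=g_0+\zeta+\sum_a\lambda_a\Psi_a. \tag{17}$$
Here there are at most $C(\log n)^2$ packets $\Psi_a$, each of crowding at most $3\kappa$, and
$$\|\zeta\|_n^2\le C(\log n)^4n^\delta M\rho^{2r-1},\qquad \sum_a|\lambda_a|\le n^{-\delta/2}.$$

Apply (17) to each new packet, always with unused reserved points, for $\lceil2(r+1)/\delta\rceil$ rounds in all. The number of rounds does not depend on $n$. So the crowding stays below $(\log n)^2$, and Lemma 4.1.1 is used at most $(\log n)^C$ times. There are enough reserved points for this, and each use fails with conditional probability at most $1/n$.

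The bounds on the accumulated remainders $\zeta$ form a geometric series. The packets left at the end have total weight at most $n^{-r-1}$, and each is bounded by $CM$. Their contribution is negligible, since $\rho\ge1/n$. ■

### 4.3 Fitting the singularities

**Lemma 4.3.1** Let $1\le s\le m$ and $1\le M\le n^{1/2}$, and let
$$f(x)=\sum_{j=1}^d\sum_{v=1}^Ma_{jv}(x^{(j)}-\xi_{jv})_+^{s-1},\qquad |a_{jv}|\le1/M,\quad\xi_{jv}\in[0,1],$$
be chosen independently of the design. For every $\delta>0$, with high probability and uniformly in these choices, there is a set $S$ with $|S|\le M(\log n)^C$ such that
$$\inf_{g\in V_S}\|f-g\|_n^2\le n^\delta\max(w_M,M/n)^{2s-1}.$$

Proof: It suffices to prove the bound for small $\delta$ with $n^{C(r)\delta}$ in place of $n^\delta$, where $C(r)$ depends only on $r$. Put $w=n^\delta\max(w_M,M/n)$, which tends to zero. We treat each variable $j$ separately and drop that subscript.

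Set aside $\lfloor n/(2d)\rfloor$ design points for this variable, and look only at their $j$-th coordinates. Since $nw\ge n^\delta M$, with high probability every interval of length $w$ contains at least $(r+1)M$ of them. For each $v$ and each $i=0,\dots,r$, choose a previously unchosen point $x_{vi}$ whose $j$-th coordinate $t_{vi}$ lies in
$$\xi_v\pm[2iw,(2i+1)w].$$
The sign is plus if $\xi_v\le\frac12$ and minus otherwise.

Define $c_{vi}$ by requiring that
$$\sum_ic_{vi}\,p(t_{vi})=(-1)^{m+s}(s-1)!\,p^{(r-s)}(\xi_v)$$
for all polynomials $p$ of degree at most $r$. The nodes are $w$-separated, so $|c_{vi}|\le Cw^{s-r}$. Also $\sum_ic_{vi}=0$. By (2) and the remark after it,
$$\sum_ic_{vi}R(u;t_{vi})=(u-\xi_v)_+^{s-1}+p_v(u)+\zeta_v(u). \tag{18}$$
Here $p_v$ has degree less than $m$. The remainder $\zeta_v$ vanishes for $|u-\xi_v|>(2r+1)w$ and is bounded by $Cw^{s-1}$. By (D), $\|\sum_va_v\zeta_v\|_n^2\le Cw^{2s-1}$.

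Thus $\sum_{v,i}a_vc_{vi}K(\cdot\,;x_{vi})$ has the right $j$-th component, up to this error and an element of $\mathcal P$. Its component in another variable $j'$ is
$$\sum_{i=1}^r\sum_{v=1}^Ma_vc_{vi}\{R(\cdot\,;x_{vi}^{(j')})-R(\cdot\,;x_{v0}^{(j')})\}. \tag{19}$$
The $(r+1)M$ values $x_{vi}^{(j')}$ are independent and uniform, because they played no part in the selection. Since $M\le b\le2n$, their crowding is at most $\log n$ with high probability.

Expand the coefficients of (19) in signed binary digits as before. Up to a uniform error $n^{-r}$, this writes (19) as a combination of $O(\log n)$ packets with total weight at most $Cw^{s-r}/M$. Approximate each packet by Lemma 4.2.1, using disjoint reserved sets from the unused half of the design, and subtract. The resulting squared error is at most
$$C\Big(\frac{w^{s-r}}M\Big)^2n^{2\delta}M\rho^{2r-1}=Cn^{2\delta}w^{2s-1}\Big(\frac{\rho}{M^{1/(2r-1)}w}\Big)^{2r-1}.$$
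Finally,
$$\rho\le2n^{2\delta}M^{-1}(M/n)^{2/d}=2n^{2\delta}M^{1/(2r-1)}w_M.$$
So the last ratio is at most $2n^\delta$, and the lemma follows. ■

**Proof of Proposition 2.2.1(b) and of the upper bound in Proposition 2.3.1:** The function $F_s$ has the form required in Lemma 4.3.1, with all $\xi_{jv}=\frac12$ and $a_{jv}=1/M$. Apply that lemma with $\delta/2$.

For Proposition 2.2.1(b), take $M=\lfloor k/(\log n)^C\rfloor$. Then $w_M$ exceeds $w_k$ by at most a power of $\log n$.

For Proposition 2.3.1, take $M=\lceil k^*\rceil$. The squared bias is at most $Cn^{-\gamma+\delta/2}$, and the variance is at most $Cn^{-\gamma}(\log n)^C$. ■

## 5 Application to functions of bounded variation

Let $BV_s$ be the class of additive functions whose components have an $(s-1)$-th derivative of total variation at most one. Its minimax risk is of order $n^{-2s/(2s+1)}$, while the minimax exponent for linear smoothers is $(2s-1)/(2s)$. See Donoho and Johnstone (1998), and Sadhanala and Tibshirani (2019) for the additive case.

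**Proposition 5.1** Let $1\le s\le m$ and $\delta>0$. For every deterministic sequence $f_n\in BV_s$, with high probability
$$\mathcal R(f_n)\le n^{\delta}\max\big(n^{-\gamma},\,n^{-2s/(2s+1)}\big).$$
The function $F_s/(s-1)!$ belongs to $BV_s$ and has ideal risk $n^{-\gamma+o(1)}$ in probability. Hence the ideal least squares subset reaches the minimax exponent throughout $BV_s$ if and only if $\beta\le1/(2s)$.

Proof: Up to a polynomial of degree less than $s$, each component of $f_n$ is
$$\int\frac{(u-t)_+^{s-1}}{(s-1)!}\,d\mu(t),$$
where $\mu$ has total variation at most one. For $s=1$ this may fail at countably many points, which the design almost surely avoids.

Split $\mu$ from left to right into at most $2M+1$ pieces, dividing atoms if necessary. We can arrange that each piece has total variation at most $1/M$ and lies on an interval of length at most $1/M$, and that these intervals have disjoint interiors. Leave a piece unchanged if its interval is a single point. Replace every other piece by masses at $s$ equally spaced points of its interval, with the same moments of order less than $s$.

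The new masses are at most $C/M$. Each replacement changes the function only on its own interval, and there by at most $CM^{-s}$. So $f_n$ is within $CM^{-s}$, at every design point, of an element of $\mathcal P$ plus a bounded multiple of a function as in Lemma 4.3.1, with $O(M)$ terms.

Take $M=\lceil\max(k^*,n^{1/(2s+1)})\rceil$. Then $M^{-2s}$ and $w_M^{2s-1}$ are both at most $M/n$, and Lemma 4.3.1 gives the upper bound. The assertion about $F_s/(s-1)!$ follows from Proposition 2.3.1 by rescaling $\sigma$. ■

For cubic splines, the condition $\beta\le1/(2s)$ says that $d\le4$ when $s=1$, and that $d\le42$ when $s=2$. Some values of $\gamma$ are given in Table 1.

| $d$ | 2 | 3 | 4 | 5 | 10 | limit as $d\to\infty$ |
|---|---|---|---|---|---|---|
| jumps ($s=1$) | 1 | 24/31 | 16/23 | 40/61 | 10/17 | 8/15 |
| corners ($s=2$) | 1 | 1 | 1 | 1 | 60/67 | 24/31 |

Table 1: *The exponent $\gamma$ of the ideal least squares risk at $F_s$, for cubic splines.*

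The limits $8/15$ and $24/31$ are only slightly above the exponents $1/2$ and $3/4$ of linear smoothers on the corresponding classes.

## 6 Discussion

There is a simple remedy for the loss. Offer the $dn$ functions $R(x^{(j)};x_i^{(j)})$ as separate candidates. Then the unwanted components (19) never arise. Using (18) with $M=1$ and $w=C\log n/n$ shows that $d(r+1)$ of these functions approximate $F_s$ with squared error $O(w^{2s-1})$. The ideal risk becomes $O(\log n/n)$ with high probability, for every fixed $d$. Splitting the representers by variable thus gains a power of $n$ whenever $d>4s-2$.

Adding interactions does not remove the obstruction. Suppose the kernel contains the main effects together with any of the usual tensor product terms, and measure error in $L_2([0,1]^d)$. The interaction terms are orthogonal to the main effects. So (6) holds for the main effects of $g-F_s$, with $Z_j$ empty and the $L_2$ norm on the right. The proof of Proposition 2.2.1(a) uses nothing else about the norm, and that lower bound holds unchanged for integrated squared error.

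Several questions are not settled here. The construction proves that good subsets exist, but we do not know whether forward selection, or any polynomial time search, finds them. For subsets that depend on the responses, Proposition 2.2.1(a) gives error at least $n^{-\gamma}(\log n)^{-C}$ whenever at most $k^*/(\log n)^4$ representers are used and $\beta>0$. For larger subsets our lower bounds concern the ideal risk, and they do not cover a selection that exploits the realized noise. Finally, the ideal risk with a penalized step is determined only for $s=1$ and equal weights. It would be interesting to know how much that step can gain at corners.
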